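\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Lmax}{\mathcal{L}_{\rm max}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Polymatroidal Leakage Bound in a Multi-Terminal Guessing Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the converse results of Liu, Ding, Sadeghi, and Rakotoarivelo for a curator that discloses independent finite sources to several users in the presence of an adversary. Each user must decode some sources exactly and obtain a prescribed guessing gain on its other unknown sources. The main converse bounds the maximal leakage from below in terms of these gains and a linear program over polymatroids. We give a shorter, self-contained proof under the same assumptions. Bayes' rule, applied at the user's best guess, bounds the guessing gain outcome by outcome, and one use of Jensen's inequality averages this bound. The resulting inequality gives both branches of the theorem. With a min-entropy correction, the argument also applies to the users whose guessing gains the original bound leaves out.
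\end{abstract}

\section{Introduction}\label{sec:intro}

We study the data disclosure problem that Liu, Ding, Sadeghi, and Rakotoarivelo \cite{liu2020} modeled on index coding \cite{birk2006,bar2011}. A curator broadcasts a randomized function of independent finite sources. With the help of its side information, each user must recover certain sources without error and become sufficiently better at guessing the others. An adversary with its own side information hears the broadcast, and the loss of privacy is measured by maximal leakage \cite{issa2020}.

Two lower bounds on the leakage are established in \cite{liu2020}. The first counts a clique in the confusion graph \cite{alon2008} and involves only exact decoding. The second, which we regard as the main theorem, involves both utility requirements. It combines the guessing gains with the polymatroidal bound for index coding \cite{blasiak2011,arbabjolfaei2013}, and most of its proof is spent decomposing the maximum that appears in the formula for the leakage. Later works develop the graph-theoretic approach for source coding \cite{liu2021source} and index coding \cite{liu2022index,liu2022sensitive}, in models without a guessing gain requirement. We know of no proof of the second bound other than the original one.

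Our contribution is a proof of that bound (cf. Theorem~\ref{thm:pm}) in which the maximum is never decomposed. The bound concerns users who know or decode every source held by the adversary. The best guess of the whole source tuple by such a user agrees with the adversary's side information. It is therefore one of the candidates in the maximum, and we simply substitute it (cf. Lemma~\ref{lem:key}). The same substitution gives a bound for every other user (cf. Theorem~\ref{thm:all}). We also include the clique bound (cf. Theorem~\ref{thm:clique}), so that both converse theorems of \cite{liu2020} are proved here, with their original numbers. Remark~\ref{rem:compare} lists which steps are removed and which are inherited.

{\it Notation:} Let $[n]=\{1,\ldots,n\}$. For $S\subseteq[n]$, write $S^c=[n]\setminus S$ and $X_S=(X_j:j\in S)$, with $X_\emptyset$ constant. The letter $p$ denotes the probability mass function indicated by its arguments. Logarithms are to base $2$, and $H_\infty(V)=-\log\max_v p(v)$.

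\section{System Model and Problem Formulation}\label{sec:model}

The model is that of \cite{liu2020}. The sources $X_1,\ldots,X_n$ are independent, with arbitrary distributions of full support. The curator draws the broadcast $Y$ from a mechanism $p(y|x_{[n]})$. All alphabets are finite.

Suppose that a party knows $Z$ and has one attempt at guessing a variable $V$ independent of $Z$. When $p(y,z)>0$, its guessing gain is
\begin{equation}
r(V\to y|z)\doteq\frac{\max_v p(v|y,z)}{\max_v p(v)}. \label{eq:r}
\end{equation}
We set $D(V\to Y|Z)\doteq\E[\log r(V\to Y|Z)]$.

{\bf Privacy Metric:} The adversary holds $X_P$ for some $P\subseteq[n]$. Let $Q\doteq P^c$.

\begin{definition}[Maximal leakage \cite{issa2020,liu2020}]\label{def:ml}
The leakage of a mechanism is
\[
\Lmax\doteq\sup_{U:\,U-X_Q-(Y,X_P)}\log\E\big[r(U\to Y|X_P)\big].
\]
\end{definition}

By \cite[Theorem 1]{issa2020}, a finite channel $p(b|a)$ whose input has full support has maximal leakage $\log\sum_b\max_a p(b|a)$. For the channel from $X_Q$ to $(Y,X_P)$, source independence turns this into
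\begin{equation}
\Lmax=\log\sum_{y,x_P}p(x_P)M(y,x_P), \label{eq:ml}
\end{equation}
where
\[
M(y,x_P)\doteq\max_{x_Q}p(y|x_P,x_Q).
\]
This formula is also the starting point of \cite{liu2020}. We need only the direction ``$\ge$'', whose short proof is recalled in Appendix~\ref{app:ml}.

{\bf Utility Constraints:} For each user $i\in[m]$, the set $[n]$ is partitioned into three possibly empty sets $A_i$, $W_i$, and $G_i$. They index the sources that the user knows, must decode, and must guess, respectively. Given thresholds $d_i$, the requirements are
\begin{alignat}{2}
H(X_{W_i}|Y,X_{A_i})&=0, &\qquad&\forall i\in[m], \label{eq:decode}\\
D(X_{G_i}\to Y|X_{A_i})&\ge d_i, &&\forall i\in[m]. \label{eq:gain}
\end{alignat}

{\bf Privacy-Utility Tradeoff:} A mechanism is \emph{feasible} if it satisfies \eqref{eq:decode} and \eqref{eq:gain}. The curator seeks the infimum of $\Lmax$ over feasible mechanisms.

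\section{Lower Bounds on the Privacy Leakage}\label{sec:bounds}

Each bound below comes from substituting particular source tuples into the maximum that defines $M$. The proof of the main theorem is in Section~\ref{sec:pm} and does not use the other two subsections.

\subsection{Lower Bound Based on a Clique}

Two source tuples $x,x'$ are \emph{confusable} \cite{alon2008} if $x_{A_i}=x'_{A_i}$ and $x_{W_i}\ne x'_{W_i}$ for some $i$. Fix $x_P$, and let $\Gamma(P)$ be the graph on the values of $X_Q$ that joins $x_Q$ and $x'_Q$ when $(x_P,x_Q)$ and $(x_P,x'_Q)$ are confusable. This graph is the same for every $x_P$. Let $\omega(\Gamma(P))$ be its clique number. The following proof condenses the counting argument of \cite{liu2020}.

\begin{theorem}[{\cite[Theorem 1]{liu2020}}]\label{thm:clique}
Every feasible mechanism satisfies $\Lmax\ge\log\omega(\Gamma(P))$.
\end{theorem}

\begin{IEEEproof}
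Let $C$ be a largest clique. For each $(y,x_P)$, full support and \eqref{eq:decode} allow at most one $x_Q\in C$ with $p(y|x_P,x_Q)>0$. Hence
\[
\sum_y M(y,x_P)\ge\sum_y\sum_{x_Q\in C}p(y|x_P,x_Q)=|C|,
\]
and \eqref{eq:ml} gives the result.
\end{IEEEproof}

\subsection{Lower Bound Based on the User's Best Guess}\label{sec:pm}

As in \cite{liu2020}, associate with the mechanism the set function
\[
g_Y(S)\doteq H(Y|X_{S^c})-H(Y|X_{[n]}),\qquad S\subseteq[n].
\]
Our key lemma needs neither of the utility constraints.

\begin{lemma}\label{lem:key}
For every mechanism and every $G\subseteq Q$,
\[
\Lmax\ge D(X_G\to Y|X_{G^c})+g_Y(Q)-g_Y(G).
\]
\end{lemma}

\begin{IEEEproof}
Put $K=G^c$, so that $P\subseteq K$. Given $(y,x_K)$ of positive probability, let $\hat x_G$ maximize $p(x_G|y,x_K)$. Then
\begin{align}
r(X_G\to y|x_K)&\le\frac{p(\hat x_G|y,x_K)}{p(\hat x_G)} \nonumber\\
&=\frac{p(y|x_K,\hat x_G)}{p(y|x_K)}\le\frac{M(y,x_P)}{p(y|x_K)}, \label{eq:bayes}
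\end{align}
where the first step follows from \eqref{eq:r}, the second is Bayes' rule for independent sources, and the third holds because the tuple $(x_K,\hat x_G)$ extends $x_P$.

Since $g_Y(Q)-g_Y(G)=H(Y|X_P)-H(Y|X_K)$, the right hand side of the lemma equals
\begin{align}
&\E\Big[\log\frac{r(X_G\to Y|X_K)\,p(Y|X_K)}{p(Y|X_P)}\Big] \nonumber\\
&\qquad\le\log\E\Big[\frac{M(Y,X_P)}{p(Y|X_P)}\Big]\le\Lmax, \label{eq:jensen}
\end{align}
where we used \eqref{eq:bayes} with Jensen's inequality, and then \eqref{eq:ml}.
\end{IEEEproof}

We next recall the linear program of \cite{liu2020}. Call a real function $g$ on the subsets of $[n]$ \emph{admissible} if $g(\emptyset)=0$,
\begin{align}
&g(S)\le g(S')\qquad\text{whenever }S\subseteq S', \label{eq:mono}\\
&g(S\cup S')+g(S\cap S')\le g(S)+g(S'), \label{eq:submod}
\end{align}
and, for all $i\in[m]$, $T\subseteq W_i$, and $S\subseteq(T\cup A_i)^c$,
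\begin{equation}
g(S\cup T)-g(S)=H(X_T). \label{eq:rate}
\end{equation}
For disjoint $V,Z\subseteq[n]$, let
\[
\Lambda(V,Z)\doteq\min_{g\text{ admissible}}\{g(Z^c)-g(Z^c\setminus V)\}.
\]

\begin{lemma}\label{lem:pm}
If \eqref{eq:decode} holds, then $g_Y$ is admissible.
\end{lemma}

\begin{IEEEproof}
Clearly $g_Y(\emptyset)=0$. For disjoint $S,T$ and $R=(S\cup T)^c$, source independence gives
\[
g_Y(S\cup T)-g_Y(S)=I(X_T;Y|X_R)=I(X_T;Y,X_R).
\]
This increment is nonnegative, which is \eqref{eq:mono}. It can only grow when $S$ shrinks, which gives \eqref{eq:submod} on taking $T=S'\setminus S$ and shrinking $S$ to $S\cap S'$. For the sets in \eqref{eq:rate} we have $A_i\subseteq R$, so $(Y,X_R)$ determines $X_T$ and the increment is $H(X_T)$.
\end{IEEEproof}

The main theorem now follows.

\begin{theorem}[{\cite[Theorem 2]{liu2020}}]\label{thm:pm}
Every feasible mechanism satisfies $\Lmax\ge\Lambda(Q,P)$ and, for every $i\in[m]$ with $G_i\subseteq Q$,
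\[
\Lmax\ge d_i+H(X_{W_i\cap Q})+\Lambda(A_i\cap Q,P).
\]
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:pm}, $g_Y$ is a candidate in the minimum defining $\Lambda$. Lemma~\ref{lem:key} with $G=\emptyset$ thus gives $\Lmax\ge g_Y(Q)-g_Y(\emptyset)\ge\Lambda(Q,P)$.

Now take $G=G_i$. By \eqref{eq:decode}, adding $X_{W_i}$ to $(Y,X_{A_i})$ does not change the posterior of $X_{G_i}$. The term $D$ in Lemma~\ref{lem:key} is therefore the one in \eqref{eq:gain}, and
\begin{align*}
\Lmax&\ge d_i+g_Y(Q)-g_Y(G_i)\\
&=d_i+H(X_{W_i\cap Q})+g_Y(Q)-g_Y(Q\setminus A_i)\\
&\ge d_i+H(X_{W_i\cap Q})+\Lambda(A_i\cap Q,P),
\end{align*}
where the equality is \eqref{eq:rate} for $S=G_i$ and $T=W_i\cap Q$, whose union is $Q\setminus A_i$.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
In \cite[Appendix A]{liu2020}, the two branches of Theorem~\ref{thm:pm} have separate proofs. The first invokes a comparison between Sibson and Shannon mutual information \cite{verdu2015}. The second splits the sources into five blocks and factors the maximum over $x_Q$ into nested maxima. It simplifies the inner one through a Markov chain, replaces another by a conditional average, and removes a third by decodability. This takes a chain of seven relations and two side computations. Here the factorization, the three separate treatments of maxima, and the appeal to \cite{verdu2015} are all avoided by the substitution \eqref{eq:bayes}.

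Jensen's inequality and the bound $p(\hat x_G)\le\max_{x_G}p(x_G)$ are used in \cite{liu2020} as well. Lemma~\ref{lem:pm} is \cite[Lemma 3]{liu2020}, with its three verifications read off from one identity. The polymatroid structure of $g_Y$ is classical for multiple access channels \cite{han1979}. The logarithm of the ratio $M(y,x_P)/p(y|x_P)$ in \eqref{eq:jensen} is known as pointwise maximal leakage \cite{saeidian2022}.
\end{remark}

\subsection{Lower Bound Based on an Arbitrary User}

The condition $G_i\subseteq Q$ ensures that the user's guess agrees with $x_P$. Without it, the substitution still works at the price of a min-entropy term.

\begin{theorem}\label{thm:all}
Every feasible mechanism satisfies, for every $i\in[m]$,
\begin{align*}
\Lmax\ge{}&d_i-H_\infty(X_{G_i\cap P})+H(X_{W_i\cap Q})\\
&+\Lambda(A_i\cap Q,P\setminus G_i).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Put $G=G_i$, $K=G^c$, $B=P\cap G$, $P'=P\setminus G$, and $M'(y,x_{P'})=\sum_{x_B}p(x_B)M(y,x_P)$. Choose $\hat x_G$ as in Lemma~\ref{lem:key}. By independence, $p(\hat x_G)/\max_{x_G}p(x_G)\le 2^{H_\infty(X_B)}p(\hat x_B)$. Bayes' rule then gives
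\begin{align*}
r(X_G\to y|x_K)&\le 2^{H_\infty(X_B)}\,\frac{p(\hat x_B)\,p(y|x_K,\hat x_G)}{p(y|x_K)}\\
&\le 2^{H_\infty(X_B)}\,\frac{M'(y,x_{P'})}{p(y|x_K)}.
\end{align*}
The sum in \eqref{eq:ml} is unchanged when $(P,M)$ is replaced by $(P',M')$. Making this replacement in \eqref{eq:jensen}, and identifying $D$ as in the proof of Theorem~\ref{thm:pm}, we obtain
\[
\Lmax+H_\infty(X_B)\ge d_i+g_Y(Q\cup G)-g_Y(G).
\]
Finally, $(Q\cup G)\setminus(A_i\cap Q)=G\cup(W_i\cap Q)$. By \eqref{eq:rate}, the difference $g_Y(Q\cup G)-g_Y(G)$ is thus at least $H(X_{W_i\cap Q})+\Lambda(A_i\cap Q,P')$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

Both branches of the polymatroidal bound of \cite{liu2020} follow from Lemma~\ref{lem:key}, which evaluates the likelihood at a single guess. The extension in Theorem~\ref{thm:all} can be strictly stronger than the two original bounds. For example, take two uniform bits, $P=\{1\}$, and one user with $A_1=W_1=\emptyset$ and $d_1=2$. The confusion graph has no edges, $g\equiv0$ is admissible, and $G_1\not\subseteq Q$. Theorems~\ref{thm:clique} and~\ref{thm:pm} therefore give only $\Lmax\ge0$. Theorem~\ref{thm:all} gives $\Lmax\ge1$, which $Y=(X_1,X_2)$ attains.

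Source independence is used in both lemmas. A natural next step is to look for a comparable bound for correlated sources.

\appendices

\section{Proof of the Lower Bound in \eqref{eq:ml}}\label{app:ml}

We recall the shattering construction of \cite{issa2020}. Let $\epsilon=\min_{x_Q}p(x_Q)>0$. Cut the mass of each $x_Q$ into finitely many pieces of size at most $\epsilon$, one of which has size exactly $\epsilon$. Given $X_Q$, use fresh randomness to draw one of its pieces $U$ with probability proportional to size. Then $U-X_Q-(Y,X_P)$ is a Markov chain and $\max_u p(u)=\epsilon$. A piece $u$ of $x_Q$ of size $\epsilon$ has $p(u,y,x_P)=\epsilon\,p(x_P)\,p(y|x_P,x_Q)$. Hence, by Definition~\ref{def:ml},
\begin{align*}
2^{\Lmax}&\ge\frac1\epsilon\sum_{y,x_P}\max_u p(u,y,x_P)\\
&\ge\sum_{y,x_P}p(x_P)M(y,x_P).
\end{align*}

\end{document}
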